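# Distributed Event-Based Control of Large Formations: Tight Bounds on the Bus Capacity

Claude

*Autonomous unpublished manuscript*

**Abstract.** A formation of $N$ double-integrator agents is arranged on a graph with $d$-dimensional volume growth. The agents measure relative positions exactly, exchange data with their neighbors at one hop per step, and share a lossless bus with $R$ slots per step. At every step, the vector of disturbances has $\ell^p$ norm at most one. We determine, up to constant factors, the smallest worst-case spacing error of any deterministic protocol, both for event-based and for scheduled access to the bus. To meet a fixed, sufficiently large tolerance, scheduled access needs order $N$ slots whenever $p\ge d$. Event-based access needs one slot for $p<d+1$, order $(\log N)^{d+1}$ slots for $p=d+1$, and order $N^{1-(d+1)/p}$ slots for $p>d+1$. For a vehicle platoon under disturbances of bounded total power, event triggering thus reduces the required capacity from $\Theta(N)$ to $\Theta(\log^2N)$.

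## I. Introduction

Event-based communication is meant to let many agents share a network of limited capacity. Muehlebach and Trimpe [1] develop this idea for agents on a common bus, each of which broadcasts when its measurement departs from a model-based prediction. Their main example is a vehicle platoon, where the bus is introduced because local feedback is string unstable. Their relaxed design problem grows only linearly with the number of agents. The bus itself, however, is assumed to carry whatever the triggers request, and the traffic is assessed by simulation.

Two questions therefore remain. How much bus capacity does a large formation need to keep its spacing errors bounded? And does event triggering change the growth of this capacity, or only a constant?

This article answers both for double-integrator agents with exact relative measurements, neighbor links, and a lossless bus. The graph has dimension $d$, and the disturbances are persistent but bounded in $\ell^p$ across the agents. The table gives the order of the number of slots per step that is necessary and sufficient for a fixed, sufficiently large bound on all spacing errors. *Scheduled* access includes periodic transmission and any polling rule that adapts to earlier bus traffic.

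| Disturbance class | Scheduled | Event-based |
|---|---|---|
| $p<d$ | $1$ | $1$ |
| $d\le p<d+1$ | $N$ | $1$ |
| $p=d+1$ | $N$ | $(\log N)^{d+1}$ |
| $d+1<p\le\infty$ | $N$ | $N^{1-(d+1)/p}$ |

Event triggering moves the critical exponent from $d$ to $d+1$. Under bounded total power ($p=2$), a platoon needs order $\log^2N$ event-based slots and a planar formation needs one. Both need order $N$ scheduled slots.

Thm. VI.4 gives the complete trade-off between error and capacity. Its lower bounds cover nonlinear, time-varying, heterogeneous controllers with messages of unlimited size. Its upper bounds use innovation triggers at several scales, fixed bus priorities, and one labeled real number per broadcast. For $p<\infty$, the control inputs are also bounded independently of $N$. In a platoon, the same error orders hold without neighbor links.

*Related Work:* Emulation of a centralized observer by innovation triggers on a bus is analyzed in [2]. Event-based platoon controllers with a velocity-dependent spacing policy are designed in [7], and predictive triggers are applied to platoons in [8]. Comparisons with periodic communication go back to [9], where the gain is a constant factor, and are made under bandwidth constraints in [10]. These works do not determine the least capacity needed by a growing formation.

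Limits of local linear feedback are established in [3]–[5]. The closest lower bound is due to Farnam and Sarlette [6]. They show that, without a bus, homogeneous nonlinear controllers with local communication incur peak spacing errors of order at least $N$ under uniformly bounded disturbances. We borrow their use of the finite speed of information. A bus removes this speed limit, and even its silence is informative, so a further argument is needed. To our knowledge, no matching bounds in terms of bus capacity have been published.

Several tools come from elsewhere. Keeping only large multiscale coefficients is the principle of nonlinear approximation [11], and Lemma V.3 is a standard almost-orthogonality estimate [12]. The estimator is related to Lipschitz truncation [13], and the priorities are rate monotonic [14]. The adversary in Sec. VI preserves a product set of inputs, as in communication complexity [15]. Signaling through quantized inputs follows [16].

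*Outline:* Secs. II and III describe the architecture and the problem. Sec. IV constructs the protocol, and Sec. V selects its thresholds. Sec. VI proves optimality. Sec. VII treats the platoon, and Sec. VIII concludes.

## II. Architecture

### A. Networked Control System

The $N\ge2$ agents are the nodes of a connected undirected graph. Let $\operatorname{dist}$ be the hop distance and $B(i,\rho)=\{l:\operatorname{dist}(i,l)<\rho\}$. We assume that, for constants $d,\Lambda\ge1$,

$$\Lambda^{-1}\min\{\rho^d,N\}\le|B(i,\rho)|\le\Lambda\rho^d\quad\text{for all } i \text{ and } \rho\ge1. \tag{1}$$

A platoon is a path and has $d=1$. Square and cubic grids have $d=2$ and $d=3$.

The deviation $r_i(k)\in\mathbb R$ of agent $i$ from its nominal position obeys

$$r_i(k+1)-2r_i(k)+r_i(k-1)=u_i(k)+v_i(k),\qquad k\ge0, \tag{2}$$

with $r(k)=0$ for $k\le0$. Agent $i$ chooses $u_i$ and measures $r_i-r_l$ for each neighbor $l$. For $f\in\mathbb R^N$, let $\nabla f$ be the vector of differences of $f$ across the edges. The spacing errors are $\nabla r$.

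Fix $p\in[1,\infty]$. A disturbance is *admissible* if

$$|v(k)|_p\le1\quad\text{for all }k\ge0. \tag{3}$$

We put $v(k)=0$ for $k<0$. The case $p=1$ covers a few disturbed agents at unknown, changing locations. The case $p=2$ bounds the total power, and $p=\infty$ bounds each disturbance separately.

### B. Communication

Each step has three phases.

1. The agents read their sensors and the messages sent by their neighbors in the preceding step.
2. There are $R$ consecutive bus slots. In each slot, any agent may submit a request consisting of a real priority and a message. The highest priority wins, with ties broken by agent index. All agents learn the winning request and its author, or that the slot was idle.
3. The agents choose their inputs and send messages to their neighbors.

An *event-based protocol* makes each decision as an arbitrary deterministic function of the agent's own history. The graph and all parameters are known, and neither memory nor message size is restricted. The sequence of slot outcomes is the *transcript*.

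A protocol is *scheduled* if at most one agent may request each slot, and this agent is determined by the slot number and the preceding transcript.

## III. Problem Formulation

For $1\le R\le N$, the objective is to determine

$$E^{\rm ev}(R)=\inf_{\text{protocols}}\ \sup_{v\text{ admissible}}\ \sup_k|\nabla r(k)|_\infty ,$$

and the corresponding infimum $E^{\rm sc}(R)$ over scheduled protocols. Define

$$t_j=2^j,\qquad J=\left\lfloor\frac{\log_2(N/R)}{d+1}\right\rfloor,$$

$$\Phi^{\rm ev}=1+R^{-1/p}\sum_{j=0}^Jt_j^{\,1-(d+1)/p},\qquad \Phi^{\rm sc}=\sum_{j=0}^Jt_j^{\,1-d/p}. \tag{4}$$

Throughout, $C$ denotes a positive constant that depends only on $d,\Lambda,p$ and may change between occurrences. The notation $a\asymp b$ means $b/C\le a\le Cb$.

## IV. Protocol and Closed-Loop Dynamics

The protocol has levels $j=0,\dots,H$. Level $j$ works with regions of radius about $t_j$ and is updated every $t_j$ steps. We write $t=t_j$ when the level is clear.

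### A. Spatial Averages

At level $j$, choose a maximal set of agents with mutual distances at least $t$, called *heads*. Every agent is at distance less than $t$ from a head. The balls $B(b,\max\{1,t/2\})$ around the heads are disjoint. By (1), there are at most $C\max\{1,N/t^d\}$ heads, and a ball of radius $\gamma t$, $\gamma\ge1$, contains at most $C\gamma^d$ of them.

Two distinct heads at distance at most $4t$ form a *pair*, one member of which is designated its owner. Each head belongs to at most $C$ pairs. The pairs connect all heads, because the nearest heads of adjacent agents coincide or form a pair.

Since $N<R\,2^{(J+1)(d+1)}$, we can fix $H=J+H_0$, with a constant $H_0\ge1$, such that

$$\text{level } H \text{ has at most } Rt_H/2 \text{ pairs.} \tag{5}$$

All levels $j\le H$ satisfy $t_j^d\le CN$.

For a head $b$, put

$$\varphi_b(i)=\Big(2-\frac{\operatorname{dist}(i,b)}t\Big)_+,\qquad \mu_b=\frac{\varphi_b}{\sum_i\varphi_b(i)},\qquad \chi_b=\frac{\varphi_b}{\sum_{b'}\varphi_{b'}}.$$

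Averaging, interpolation, and differences across pairs are defined by

$$(M_jf)_b=\langle\mu_b,f\rangle,\qquad I_jq=\sum_bq_b\chi_b,\qquad(\delta q)_{bb'}=q_b-q_{b'}.$$

The denominator of $\mu_b$ is at least $t^d/C$, and that of $\chi_b$ lies in $[1,C]$. Hence $\mu_b\le Ct^{-d}$, $|\nabla\mu_b|_\infty\le Ct^{-d-1}$, and $|\nabla\chi_b|_\infty\le C/t$. It follows that

$$|M_jf|_p\le Ct^{-d/p}|f|_p,\qquad|I_jq|_\infty\le|q|_\infty,\qquad|\nabla I_jq|_\infty\le C|\delta q|_\infty/t. \tag{6}$$

The first bound uses Jensen's inequality and the bounded overlap of the supports. For the last, take an edge $\{i,l\}$ and a head $b_0$ with $\chi_{b_0}(i)>0$. Then

$$(I_jq)_i-(I_jq)_l=\sum_b\big(\chi_b(i)-\chi_b(l)\big)(q_b-q_{b_0}). \tag{7}$$

At most $C$ terms are nonzero, and in each of them $b$ and $b_0$ form a pair.

### B. Event Generator

Write $r=z-c$, where

$$z(k)=\sum_s(k-s)_+v(s),\qquad u(k)=-\big(c(k+1)-2c(k)+c(k-1)\big),$$

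and $c(k)=0$ for $k\le0$. Choosing $u_i(k)$ amounts to choosing $c_i(k+1)$. Each agent sends this number to its neighbors. At step $k$, every agent therefore knows $\nabla z(k)$ on its incident edges.

For integers $m$, define

$$f_{j,m}=z((m+1)t)-2z(mt)+z((m-1)t)=t\sum_s\lambda_{j,m}(s)v(s), \tag{8}$$

where $\lambda_{j,m}(s)=(1-|s/t-m|)_+$. These weights satisfy $\sum_s\lambda_{j,m}(s)=t$ and $\sum_m\lambda_{j,m}(s)=1$. The vector $f_{j,m}$ is the error of a constant-velocity prediction of $z$ over $t$ steps, and it vanishes for $m<0$. The *innovations* are

$$\kappa_{j,m}=\delta M_jf_{j,m}/t. \tag{9}$$

They are computed over the neighbor links. At step $(m+1)t$, the edge differences of $f=f_{j,m}$ are known locally. For each head $b$, take a shortest-path tree on the agents at distance at most $4t$.

The number $(M_jf)_b-f_b$ is a sum of edge differences, each weighted by the $\mu_b$-mass of the subtree behind that edge. An inward pass accumulates it at $b$ within $2t$ steps. An outward pass, which adds edge differences, then gives each agent $i$ in the tree the number $f_i-(M_jf)_b$ within $4t$ steps.

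By step $(m+7)t$, agent $i$ thus knows $(f-I_jM_jf)_i$, and each owner knows its entries of $\kappa_{j,m}$. An edge carries at most $C$ numbers per update of a level. Its average load is at most $C\sum_jt_j^{-1}\le C$ numbers per step.

For $j<H$, the trigger is

$$\text{request transmission of }(\kappa_{j,m})_{bb'}\iff|(\kappa_{j,m})_{bb'}|>\Delta_j. \tag{10}$$

At level $H$, all entries are requested. A request carries the innovation and the label of its level and pair. It remains pending during the *window*

$$W_{j,m}=\{k:(m+11)t_j\le k<(m+12)t_j\}$$

until it is served, and is discarded afterwards. Lower levels have higher priority, and each agent submits a pending request of highest priority. The spare time before the window is used in App. B.

### C. Estimator

Let $\hat\kappa_{j,m}$ contain the received innovations, with zeros elsewhere, and put $\Delta_H=0$. After the window, each agent computes

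$$q_{j,m}\in\arg\min\big\{|q|_\infty:\ |\delta q/t_j-\hat\kappa_{j,m}|_\infty\le\Delta_j\big\}. \tag{11}$$

Among the minimizers it takes the one of least Euclidean norm, and it takes zero if the program is infeasible. All agents obtain the same vector.

If every request is served, $M_jf_{j,m}$ is feasible. Consequently,

$$|q_{j,m}|_\infty\le|M_jf_{j,m}|_\infty,\qquad|\delta(M_jf_{j,m}-q_{j,m})|_\infty\le2t_j\Delta_j. \tag{12}$$

### D. Distributed Control

Fix a smooth function $g$ with $g(\tau)=0$ for $\tau\le12$ and $g(\tau)=\tau$ for $\tau\ge13$. With $\tau=k/t_j-m$, let

$$\psi_{j,m}(k)=\begin{cases}g(\tau)-2g(\tau/2),&j<H,\ m\text{ even},\\ g(\tau)-g(\frac{\tau-1}2)-g(\frac{\tau+1}2),&j<H,\ m\text{ odd},\\ g(\tau),&j=H.\end{cases}$$

All these functions vanish for $\tau\le12$. For $j<H$, they are bounded by $C$ and also vanish for $\tau\ge27$. At every level, their second differences in $k$ are bounded by $C/t_j^2$ and, for given $k$, are nonzero for at most $C$ values of $m$.

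The control law is

$$c(k)=\sum_{j=0}^H\sum_{m\ge0}\psi_{j,m}(k)\big[f_{j,m}-I_jM_jf_{j,m}+I_jq_{j,m}\big]. \tag{13}$$

Agent $i$ can evaluate $c_i(k+1)$ at step $k$, because each term starts only after its window has closed.

**Lemma IV.1.** *Under (13),*

$$r(k)=\sum_{n=1}^{12}n\,v(k-n)+\sum_{j=0}^H\sum_{m\ge0}\psi_{j,m}(k)\,I_j(M_jf_{j,m}-q_{j,m}). \tag{14}$$

*Proof.* Put $P_j(k)=\sum_mg(k/t_j-m)f_{j,m}$. The first expression in (8) gives

$$f_{j+1,n}=f_{j,2n-1}+2f_{j,2n}+f_{j,2n+1}.$$

Collecting the coefficients of $f_{j,m}$ shows that $P_j-P_{j+1}=\sum_m\psi_{j,m}f_{j,m}$ for $j<H$. Hence $\sum_{j,m}\psi_{j,m}f_{j,m}=P_0$. Since $f_{0,m}=v(m)$, we have $z(k)-P_0(k)=\sum_{n=1}^{12}n\,v(k-n)$. Substituting (13) in $r=z-c$ proves the claim. ∎

Each level thus hands its correction to the next coarser one, so that an unreported innovation affects the formation only temporarily.

## V. Performance Analysis and Synthesis

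In this section, $v$ is admissible. By (6), (8), and (9),

$$|M_jf_{j,m}|_p\le Ct_j^{2-d/p},\qquad|\kappa_{j,m}|_p\le C_1t_j^{1-d/p}, \tag{15}$$

for a constant $C_1$. The innovations depend on $v$ alone.

### A. Spacing Errors and Inputs

**Lemma V.1.** *If all requests are served, then for all $k$,*

$$|\nabla r(k)|_\infty\le C\Big(1+\sum_{j<H}\Delta_j\Big),\qquad|u(k)|_\infty\le C\sum_{j=0}^Ht_j^{-d/p}.$$

*Proof.* The first sum in (14) is bounded by $C$. By (6) and (12),

$$|\nabla I_j(M_jf_{j,m}-q_{j,m})|_\infty\le C\Delta_j.$$

This is zero for $j=H$. Each other level contributes at most $C$ terms with bounded coefficients, which gives the first estimate.

By (2), $u$ is the second difference of (14) minus $v$. By (6), (12), and (15), the vector multiplying $\psi_{j,m}$ has entries at most $Ct_j^{2-d/p}$ in magnitude. The bounds on the second differences of $\psi_{j,m}$ give the second estimate. ∎

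### B. Bus Load

**Lemma V.2.** *Suppose that, for every window $W$, at most $R|W|/2$ requests of levels below $H$ have their windows inside $W$. Then all requests are served.*

*Proof.* Suppose a request of level $j$ remains unserved throughout its window $W$. Then all $R|W|$ slots go to other requests of levels at most $j$. Windows are dyadic intervals, so the windows of these requests lie inside $W$. By the hypothesis and (5), at most $R|W|$ requests have this property, including the unserved one. This is a contradiction. ∎

At the critical exponent, it is wasteful to divide the bus among the levels in advance. The next estimate shows that a disturbance cannot load all levels fully at the same time.

**Lemma V.3.** *For $2\le p<\infty$ and $f\in\mathbb R^N$,*

$$\sum_{j=0}^Ht_j^d\,|\delta M_jf|_p^p\le C|f|_p^p.$$

*Proof.* See App. A. ∎

### C. Synthesis

**Theorem V.4.** *There is an event-based protocol with spacing errors at most $C\Phi^{\rm ev}$, and a scheduled protocol with spacing errors at most $C\Phi^{\rm sc}$, for all admissible disturbances. Their inputs are bounded by $C$ if $p<\infty$, and by $C(J+1)$ if $p=\infty$.*

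*Proof.* We choose thresholds for which all requests are served and apply Lemma V.1. Since $H-J$ is constant, extending the sums in (4) to $H$ changes them by at most a constant factor.

*Scheduled access.* Take $\Delta_j=C_1t_j^{1-d/p}$ for $j<H$. By (15), no trigger fires, so these triggers can be omitted and $q_{j,m}=0$. By (5), level $H$ can be served in a fixed order. The error is at most $C\Phi^{\rm sc}$. This also settles event-based access for $p=\infty$.

*Event-based access, $p<\infty$, $p\ne d+1$.* Put

$$\beta_j=t_j^{1-(d+1)/p},\qquad\pi_j=\frac{\beta_j^{1/2}}{\sum_{l<H}\beta_l^{1/2}},\qquad\Delta_j=C_1\beta_j\Big(\frac2{R\pi_j}\Big)^{1/p}.$$

By (15), a window of level $j$ has at most $C_1^pt_j^{p-d}/\Delta_j^p=R\pi_jt_j/2$ requests of that level. Since $\sum_j\pi_j=1$, Lemma V.2 applies. The sequence $\beta_j$ is geometric with ratio different from one. Therefore

$$\sum_{j<H}\Delta_j\le CR^{-1/p}\Big(\sum_{j<H}\beta_j^{1/2}\Big)^{1/p}\sum_{j<H}\beta_j^{1-1/(2p)}\le CR^{-1/p}\max_{j<H}\beta_j\le C\Phi^{\rm ev}.$$

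*Event-based access, $p=d+1$.* Hölder's inequality in (8) and (9), together with $p-1=d$, gives

$$|\kappa_{j,m}|_p^p\le t_j^d\sum_s\lambda_{j,m}(s)\,|\delta M_jv(s)|_p^p. \tag{16}$$

Fix a window $W$. The innovations with $W_{j,m}\subseteq W$ involve $v(s)$ only for $s$ in one interval of $13|W|$ steps. Sum (16) over these innovations, and use $\sum_m\lambda_{j,m}=1$, Lemma V.3, and (3). This yields

$$\sum_{(j,m):\,W_{j,m}\subseteq W}|\kappa_{j,m}|_p^p\le C_2|W|$$

for a constant $C_2$. With the common threshold $\Delta_j=(2C_2/R)^{1/p}$ for $j<H$, at most $R|W|/2$ of these entries trigger. Lemma V.2 applies, and $\sum_{j<H}\Delta_j\le CHR^{-1/p}\le C\Phi^{\rm ev}$. ∎

## VI. Optimality

We now fix an arbitrary protocol.

### A. Disturbances Hidden from the Bus

A *replay* of a transcript is the run in which these slot outcomes are announced, regardless of the requests.

**Lemma VI.1.** *In the replay of a fixed transcript, the decisions of agent $i$ at step $k$ depend on $v$ only through the differences $v_l(s)-v_i(s)$ with $s<k$ and $\operatorname{dist}(i,l)\le k-s$.*

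*Proof.* Use induction on $k$. The measurements of agent $i$ are determined by earlier disturbance differences on its incident edges, and by earlier inputs of $i$ and its neighbors. Its incoming messages are earlier decisions of its neighbors. The region of dependence therefore grows by at most one hop per step. ∎

Let $L\ge0$, $T=2^L$, and $K=2T-1$. Divide the steps $0,\dots,K-1$ into *stages* $j=L,\dots,0$, where stage $j$ consists of the $t_j$ steps $s$ with $t_j\le K-s<2t_j$.

An *attack* is specified by an oriented shortest path $\Gamma_L$ of length $8T$, amplitudes $a_j>0$, and signs $\sigma_L,\dots,\sigma_0$. Let $x_j$ be the midpoint of $\Gamma_j$. During stage $j$, the attack applies the disturbance $\sigma_ja_j$ to every agent in $B(x_j,2t_j)$. The path $\Gamma_{j-1}$ is the first half of $\Gamma_j$ if $\sigma_j=1$, and the second half otherwise.

The balls $Z_j=B(x_j,4t_j)$ satisfy $Z_{j-1}\subseteq Z_j$, and $Z_j$ excludes the endpoints of $\Gamma_j$. We call $Z_L$ the *zone* of the attack. By Lemma VI.1, in a replay, stage $j$ affects no decision before step $K$ of the midpoint $x_j$ or of any agent outside $Z_j$.

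**Lemma VI.2.** *Add an attack to a fixed disturbance. If the transcript through step $K-1$ is the same for all signs, then some choice of signs gives*

$$|\nabla r(K)|_\infty\ge\frac18\sum_{j=0}^La_jt_j.$$

*Proof.* All positions are evaluated at step $K$. Let $\vartheta_j$ be the increment of $r$ along $\Gamma_j$, divided by its length. Then $|\vartheta_j|\le|\nabla r(K)|_\infty$ for $-1\le j\le L$.

The positions $r^-$ and $r^+$ of the first and last agent of $\Gamma_j$ depend only on $\sigma_L,\dots,\sigma_{j+1}$. The midpoint $x_j$ does not react to stage $j$. As an endpoint of $\Gamma_{j-1}$, it is unaffected by later stages. Hence

$$r_{x_j}=\rho_j+\sigma_ja_jS_j,\qquad S_j=\sum_{n=t_j}^{2t_j-1}n\ge t_j^2,$$

where $\rho_j$ also depends only on $\sigma_L,\dots,\sigma_{j+1}$. By the choice of the half,

$$\vartheta_{j-1}-\vartheta_j=\sigma_j\frac{2r_{x_j}-r^--r^+}{8t_j}=\sigma_j\frac{2\rho_j-r^--r^+}{8t_j}+\frac{a_jS_j}{4t_j}.$$

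Choose $\sigma_L,\dots,\sigma_0$ in turn so that the first term on the right is nonnegative. Then $\vartheta_{-1}-\vartheta_L\ge\frac14\sum_ja_jt_j$, and the claim follows. ∎

### B. Exhausting the Bus

**Theorem VI.3.** *It holds that $E^{\rm ev}(R)\ge\Phi^{\rm ev}/C$ and $E^{\rm sc}(R)\ge\Phi^{\rm sc}/C$.*

*Proof.* The two disturbances $\pm1$ on a single agent at step zero show that both errors are at least one. Put $L=J-J_0$, with a constant $J_0$ large enough that

$$2\Lambda16^dR\,2^{L(d+1)}\le N. \tag{17}$$

If $L<0$, both expressions in (4) are at most $C$, and we are done. Otherwise, it suffices to prove the bounds with the sums truncated at $L$, because successive terms grow by a factor of at most two.

Choose a maximal set of agents with mutual distances at least $16T$. By (1) and (17), it has at least $2RT$ members. Each member $x$ has $|B(x,8T)|<N$, so a shortest path of length $8T$ starts at $x$. Its zone lies in $B(x,8T)$. We thus obtain $2RT$ disjoint zones.

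*Scheduled access.* In the undisturbed run, at most $RK<2RT$ agents are assigned a slot before step $K$. Some zone contains none of them. Attack only this zone, with $a_j=(\Lambda2^dt_j^d)^{-1/p}$, which is admissible by (1).

By induction over the slots, the transcript equals the undisturbed one. Indeed, the next sender is the same agent, lies outside the zone, and makes the same decision. Lemma VI.2 gives an error of at least $C^{-1}\sum_{j\le L}t_j^{1-d/p}$.

*Event-based access.* Start attacks in all $2RT$ zones, with

$$a_j=(\Lambda2^{d+1}R\,t_j^{d+1})^{-1/p}.$$

A zone is *live* while its signs are unspecified. When a zone is *retired*, its signs are fixed and its attack stops at the end of the current stage. We construct the transcript slot by slot, maintaining the following property: the transcript so far is the true one for every choice of signs in the live zones.

Consider the next slot. By Lemma VI.1, a request from a live zone depends on the signs of no other live zone. Requests from all remaining agents depend on no live signs. Only finitely many requests are therefore possible.

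If there are none, the slot is idle. Otherwise, take a possible request that ranks highest in the arbitration order. If its author lies in a live zone, retire that zone with signs that produce the request. This request now wins for every choice of the remaining signs, so the property is preserved. Stopping an attack at a later time does not affect the transcript already constructed.

Each slot retires at most one zone, and stage $j$ has $Rt_j$ slots. If the stage begins with $2Rt_j$ live zones, at least $Rt_j$ survive. Retire further zones at its end so that exactly $Rt_j$ remain. Every stage $j$ then begins with $2Rt_j$ live zones. During it, at most $2Rt_j\cdot\Lambda(2t_j)^d$ agents are disturbed, so (3) holds.

After stage zero, $R\ge1$ zones are live. Fix the signs in all but one. Lemma VI.2 applies to the remaining zone and gives an error of at least

$$\frac18\sum_{j\le L}a_jt_j\ge C^{-1}R^{-1/p}\sum_{j\le L}t_j^{1-(d+1)/p}.\qquad∎$$

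### C. The Optimal Trade-Off

Thms. V.4 and VI.3 together give the main result.

**Theorem VI.4.** *For the architecture of Sec. II, every $p\in[1,\infty]$, and every $1\le R\le N$,*

$$E^{\rm ev}(R)\asymp\begin{cases}1,&p<d+1,\\ 1+R^{-1/(d+1)}\log(2N/R),&p=d+1,\\ 1+\big(N^{1-(d+1)/p}/R\big)^{1/(d+1)},&p>d+1,\end{cases}$$

$$E^{\rm sc}(R)\asymp\begin{cases}1,&p<d,\\ \log(2N/R),&p=d,\\ (N/R)^{(1-d/p)/(d+1)},&p>d.\end{cases}$$

*The constants depend only on $d$, $\Lambda$, and $p$.*

*Proof.* Evaluate the geometric sums in (4), using $t_J\asymp(N/R)^{1/(d+1)}$ and $J+1\asymp\log(2N/R)$. ∎

**Corollary VI.5.** *There is $\varepsilon_0=\varepsilon_0(d,\Lambda,p)$ with the following property. For each fixed $\varepsilon\ge\varepsilon_0$, the least $R\ge1$ that guarantees spacing errors at most $\varepsilon$ has, as $N\to\infty$, the order listed in Sec. I.*

*Proof.* The listed capacities make the expressions in Thm. VI.4 bounded. Conversely, a bounded scheduled error with $p\ge d$ forces $N/R$ to be bounded. For event-based access, the case $p>d+1$ is immediate. For $p=d+1$, either $R>\sqrt N$, or $\log(2N/R)\ge\frac12\log N$. In both cases, a bounded error requires $R$ to be at least a constant multiple of $(\log N)^{d+1}$. ∎

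**Remark.** The scheduled lower bound only needs $K$ consecutive steps of the undisturbed run with at most $RK$ assigned slots. It therefore also holds if $R$ limits merely the long-run average number of assigned slots.

## VII. Vehicle Platoon Example

Let the graph be a path. With a single slot per step, Thm. VI.4 gives the following orders of the optimal spacing error.

| Disturbance class | Scheduled | Event-based |
|---|---|---|
| $p=1$ | $\log N$ | $1$ |
| $p=2$ | $N^{1/4}$ | $\log N$ |
| $p=\infty$ | $N^{1/2}$ | $N^{1/2}$ |

### A. Range Sensors and Bus Only

The platoon in [1] has noisy sensors and no neighbor links. Both features can be accommodated if each vehicle senses the gaps to its predecessor and its follower.

**Theorem VII.1.** *Consider a platoon without neighbor links in which every gap reading has an error of at most $\bar w\le1$. The spacing bounds of Thm. V.4 remain attainable, with an additional term $C\bar w(J+1)$. The input bounds increase by at most $C(1+R\bar w+R2^{-J})$. In particular, with exact sensors, Thm. VI.4 and Cor. VI.5 hold for platoons without neighbor links.*

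*Proof.* See App. B. ∎

The construction signals through the motion of the vehicles, and its constants are very large. It shows that the links do not determine the orders, but it is not a practical substitute for them. The noise term is not claimed to be optimal.

### B. Stochastic Disturbances

The performance criterion in [1] concerns independent random disturbances. When such noise acts on all vehicles and is Gaussian, event triggering improves the optimal cost by at most a constant factor.

**Theorem VII.2.** *Consider a platoon with exact sensors and neighbor links, and let the $v_i(k)$ be independent standard normal variables. Over measurable protocols, either event-based or scheduled,*

$$\inf\ \limsup_{k\to\infty}\frac1N\,\mathbb E|\nabla r(k)|_2^2\asymp\log(2N/R).$$

*Proof.* See App. C. ∎

## VIII. Conclusion

The trade-off between bus capacity and peak spacing error was determined, up to constants, for double-integrator formations with regular volume growth. For $d\le p\le d+1$, event triggering replaces a capacity proportional to the number of agents by a constant or polylogarithmic one. Adaptive polling cannot achieve this, whereas threshold triggers with fixed priorities are optimal in order.

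The results assume an exact model, synchronized clocks, and lossless communication. They concern the peak errors between neighbors, and give no size-independent bound on induced $\ell^2$ gains or on the relative motion of distant agents. The effect of packet loss on the required capacity remains open.

## Appendix A: Proof of Lemma V.3

For a pair $(b,b')$ of level $j$, put $h=t_j^{d/2}(\mu_b-\mu_{b'})$. This function sums to zero, is supported in $B(b,6t_j)$, and satisfies $|h|_1\le2t_j^{d/2}$ and $|\nabla h|_\infty\le Ct_j^{-d/2-1}$. If $h'$ belongs to a level $l\ge j$, then

$$|\langle h,h'\rangle|=\Big|\sum_ih(i)\big(h'(i)-h'(b)\big)\Big|\le C2^{-(l-j)(d/2+1)}.$$

By the packing bound in Sec. IV-A, each $h$ overlaps at most $C$ functions of level $l$. Each $h'$ overlaps at most $C2^{(l-j)d}$ functions of level $j$.

The spectral norm of a matrix is at most the geometric mean of its largest absolute row and column sums. The $(j,l)$ block of the Gram matrix therefore has norm at most $C2^{-|l-j|}$. Summing over the block diagonals bounds the norm of the whole Gram matrix by $C$. Hence $\sum_h\langle h,f\rangle^2\le C|f|_2^2$, which is the claim for $p=2$.

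Give each pair of level $j$ the measure $t_j^d$. The linear map $f\mapsto(\delta M_jf)_j$ is then bounded from $\ell^2$ to $L^2$. It is also bounded from $\ell^\infty$ to $L^\infty$, with norm at most two. The Riesz–Thorin theorem bounds it for all intermediate exponents. ∎

## Appendix B: Proof of Thm. VII.1

Removing links cannot invalidate the lower bounds. The upper bounds are obtained in three steps. Readings at steps $k\le0$ are set to zero.

*1) Signaling.* Fix an integer $Q$. To send a symbol $\varsigma\in\{0,\dots,Q-1\}$ at step $k$, vehicle $i$ replaces $c_i(k+1)$ by a nearest point $c_i'(k+1)$ of $13(\varsigma+Q\mathbb Z)$. This changes the gaps and inputs by at most $CQ$, and it makes all inputs multiples of 13.

At step $k+1$, a neighbor $l$ adds its own input $u_l(k)$ to the second difference of its readings of $r_i-r_l$. The result differs from $u_i(k)$ by at most $2+4\bar w\le6$. Rounding recovers $u_i(k)$, and hence $c_i'(k+1)$ and $\varsigma$. Each vehicle can thus send one symbol per step to its neighbors. It also knows $\nabla z$ on its edges up to an error $\bar w$.

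*2) A fixed alphabet suffices.* For each gap, only the follower's reading is used in the sums of Sec. IV-B, and the follower adds the corresponding term. At level $j$, it rounds its samples of $\nabla z$ to multiples of $1/t$ before forming (8).

The weights $t\varphi_b(i)$ are integers, with a sum $n_b\le4t^2$. After multiplication by $tn_b$, all running sums are integers of magnitude at most $Ct^6$. They are therefore determined by their residues modulo $D^{j+1}$, for a sufficiently large constant base $D$.

Each pass moves in one direction, and each vehicle adds an integer that it knows. Send the $j+1$ digits with the least significant first. A vehicle that stores its carry can forward each digit as soon as it arrives.

To share a link among the levels, assign to every digit position $(j,n)$, $0\le n\le j$, one of four lanes and a residue $o_{j,n}$ modulo $t_j$. Require the residue classes within each lane to be disjoint. This can be done greedily in order of increasing $j$. The occupied set is always a union of classes modulo $t_j$, and its total density is less than $\sum_{j\ge0}(j+1)2^{-j}=4$. Relabel so that $0\le o_{j,0}\le\dots\le o_{j,j}<t_j$.

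A pass toward higher indices that starts at vehicle $i_0$ waits for the next step $k_0\equiv i_0\pmod{t_j}$. Its $n$th digit leaves vehicle $i$ at step $k_0+o_{j,n}+i-i_0$. At vehicle $i$ and step $k$, position $(j,n)$ is thus used only if $k-i\equiv o_{j,n}\pmod{t_j}$. At most four positions qualify, each for at most $C$ passes. The opposite direction is symmetric, so a constant $Q$ suffices.

Each pass is delayed by less than $2t$ steps. The inward and outward passes therefore finish by step $(m+11)t$, when the window opens.

*3) Sensor and rounding errors.* Put $\omega_j=\bar w+2^{-j}$. On a path, any edge data form a gradient. Level $j$ therefore works with $f_{j,m}+e_{j,m}$, where

$$\nabla e_{j,m}=\eta_{j,m+1}-2\eta_{j,m}+\eta_{j,m-1},\qquad|\eta_{j,m}|_\infty\le\omega_j,$$

and $\eta_{j,m}=0$ for $m\le0$. An innovation involves agents at mutual distance at most $8t_j$, so it changes by at most $32\omega_j$.

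For $j<H$, raise the threshold in (10) by $32\omega_j$ and the tolerance in (11) by $64\omega_j$. Every request would also have been made with exact data, so all are served. The exact vector $M_jf_{j,m}$ remains feasible. Thus (12) holds with $\Delta_j+64\omega_j$ in place of $\Delta_j$.

The bracket in (13) acquires the term $e_{j,m}-I_jM_je_{j,m}$. Its entries are at most $Ct_j\omega_j$ and its edge differences at most $C\omega_j$ in magnitude. Level $j$ therefore adds at most $C\omega_j$ to the spacing bound and $C\omega_j/t_j$ to the input bound.

At level $H$, let $q_{H,m}$ reproduce the received differences and vanish at a fixed head $b_0$. The bracket in (13) becomes

$$\big[f_{H,m}-(M_Hf_{H,m})_{b_0}\mathbf 1\big]+\big[e_{H,m}-(M_He_{H,m})_{b_0}\mathbf 1\big].$$

The first part is treated as in Lemma V.1. For the second, summation by parts gives, with $\tau=k/t_H-m$,

$$\sum_mg(\tau)\nabla e_{H,m}=\sum_m\big(g(\tau+1)-2g(\tau)+g(\tau-1)\big)\eta_{H,m},$$

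whose entries are at most $C\omega_H$ in magnitude. The entries of the second part are bounded by $4N\omega_H$, so it adds at most $CN\omega_H/t_H^2\le CR\omega_H$ to the inputs. Finally, $\sum_{j\le H}\omega_j\le2+C\bar w(J+1)$, which completes the proof. ∎

## Appendix C: Proof of Thm. VII.2

*Upper bound.* Use the scheduled protocol, with $q_{j,m}=0$ for $j<H$. By (7) and (14), each gap is a term of bounded variance plus a combination of at most $CH$ innovations with bounded deterministic coefficients.

For $d=1$ and $p=2$, (16) and Lemma V.3 show that the linear map from $(v(s))_s$ to all innovations has Euclidean operator norm at most $C$. The combination therefore has variance at most $CH\le C(J+1)$.

*Lower bound.* Fix a step $K\ge2^J$. The disturbance $v(K-1)$ alone gives $N^{-1}\mathbb E|\nabla r(K)|_2^2\ge1$.

For $0\le j\le J-4$ and $t=t_j$, divide the path from its front into segments of $8t$ edges, discarding the remainder. Their number $n$ satisfies $n\ge N/(16t)\ge16Rt$. For a segment $\Gamma$, let $h_\Gamma$ equal $(8t)^{-1/2}$ on the first half of its edges, the negative of this on the second half, and zero elsewhere. These vectors are orthonormal across all segments and levels. With midpoint $x$ and endpoint positions $r^\pm$,

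$$\langle\nabla r(K),h_\Gamma\rangle=(2r_x-r^--r^+)/\sqrt{8t}.$$

Let $\phi$ be the indicator of $B(x,2t)\times\{s:t\le K-s<2t\}$, normalized to Euclidean norm one. Write $v=v'+\xi\phi$, where $\xi=\langle v,\phi\rangle$ is standard normal and independent of $v'$.

Consider the modified run in which the bus ignores requests from the interior of $\Gamma$ during the last $2t-1$ steps before $K$. By Lemma VI.1 and induction over the slots, its transcript through step $K-1$ does not depend on $\xi$. Neither do the inputs of the midpoint and the endpoints. In this run,

$$2r_x-r^--r^+=Y(v')+\gamma\xi,\qquad\gamma=\frac{2S_j}{\sqrt{(4t-1)t}}\ge t,$$

for some function $Y$. Its magnitude is at least $t/2$ with probability at least $\mathbb P(|\xi|\ge1/2)>0.6$.

The true run agrees with the modified one unless an interior vehicle of $\Gamma$ wins a slot in those steps. This happens for at most $2Rt\le n/8$ segments. Therefore

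$$\sum_{\Gamma\text{ of level }j}\mathbb E\langle\nabla r(K),h_\Gamma\rangle^2\ge\frac t{32}\Big(0.6-\frac18\Big)n\ge\frac NC.$$

Summing over the levels and applying Bessel's inequality gives $N^{-1}\mathbb E|\nabla r(K)|_2^2\ge(J-3)/C$. Together with the bound of one, this proves the claim. ∎
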